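# A Restarted Three-Term Conjugate Gradient Method with Polylogarithmic Complexity for Convex Finite Minimax Problems with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the work of a smoothing conjugate gradient method for finite minimax problems with twice continuously differentiable components and bounded level sets. The method uses the exponential penalty function, a three-term direction, an accurate line search and periodic restarts. For every convex problem with quadratic growth, it reaches accuracy $\varepsilon$ in $O(\ln^6(1/\varepsilon)\ln\ln(1/\varepsilon))$ iterations, each costing $O(\ln(1/\varepsilon))$ evaluations. Strict complementarity, linear independence and uniqueness of the solution are not required. The same bound holds for nonconvex problems if the iterates accumulate at a minimizer with quadratic growth that satisfies a copositivity condition. Under strict complementarity the exponent 6 drops to 2. The restart rule is essential: with exact line searches, restarting by an angle test, or not at all, can cost order $1/t$ iterations for a single value $t$ of the smoothing parameter.

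**Key Words:** finite minimax problem; exponential smoothing; three-term conjugate gradient method; quadratic growth; degeneracy; complexity

## 1. Introduction

The finite minimax problem is

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{1\le i\le m}f_i(x), \tag{1.1}$$

where the $f_i$ are smooth. A standard approach [2] replaces $F$ by the exponential penalty function

$$\tilde F(x,t)=t\ln\sum_{i=1}^m\exp\big(f_i(x)/t\big),\qquad t>0. \tag{1.2}$$

It is nondecreasing in $t$, and $F\le\tilde F\le F+t\ln m$. One minimizes it until the gradient is of order $t$, and then reduces $t$ [3].

Conjugate gradient methods suit this scheme because they store only a few vectors. Pang, Du and Ju [4] used the Fletcher–Reeves method. Hao, Du and Chen [1] proposed a three-term method safeguarded by an angle test, and studied its global convergence without giving a rate. The obstacle to a good rate is that the Hessian of (1.2) typically has condition number of order $1/t$. For a related smoothing, Zhao [5] addresses this by preconditioning.

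The known rates reflect this obstacle. Pee and Royset [6] obtained sublinear rates for exponential smoothing. Nesterov's method [7] needs $O(1/\varepsilon)$ iterations on convex problems, and restarts reduce this to about $\varepsilon^{-1/2}$ under quadratic growth [8]. Faster rates are known for other kinds of algorithms. Prox-linear methods [9] and bundle-level methods [10] converge linearly under quadratic growth, but solve subproblems involving many gradients. The method of Davis and Jiang [11] converges nearly linearly with little memory. For (1.1), its hypotheses are verified under strict complementarity and affine independence of the active gradients.

We show that a smoothing conjugate gradient method pays only logarithmic factors for the ill-conditioning, even on degenerate problems. For convex $C^2$ problems with bounded level sets, quadratic growth alone gives complexity polylogarithmic in $1/\varepsilon$. The method uses only values and gradients of $\tilde F$, stores a fixed number of vectors, and needs no problem constants. To our knowledge, the published bounds for first-order smoothing methods under quadratic growth are powers of $1/\varepsilon$. Our bounds assume exact arithmetic, and their constants depend on the problem, the parameters and the starting point.

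Several ingredients are classical. Luenberger [12] observed that conjugate gradients can exploit the two groups of eigenvalues of a penalty function. The normalization of directions used below is related to Wolfe's conjugate subgradient method [14]. The role of the maximum entropy multiplier is known from linear programming [15]. The main new step is Theorem 2.1, which controls the nonlinear recurrence uniformly in $t$ without asking the function to be convex or nearly quadratic in its flat directions.

Section 2 presents the method and proves the complexity bound. Section 3 gives two examples on restart rules. Section 4 concludes.

## 2. Restarted three-term conjugate gradient method

We first analyze one cycle on a smooth function that is almost constant along a subspace. We then show that (1.2) has this form where it matters.

### 2.1. The method for the smooth case

Let $f$ be twice continuously differentiable with bounded level sets. Write $g_k=\nabla f(z_k)$ and $y_k=g_{k+1}-g_k$. We use the three-term Polak–Ribière–Polyak direction of Zhang, Zhou and Li [13]:

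$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{\|g_k\|^2}d_k-\frac{g_{k+1}^Td_k}{\|g_k\|^2}y_k. \tag{2.1}$$

This is the direction of [1] without its vanishing Dai–Yuan part. It satisfies $g_k^Td_k=-\|g_k\|^2$.

Let $\psi(r)=f(z_k+rd_k/\|d_k\|)$ and $\zeta>0$. The step length $r_k\ge0$ must satisfy

$$|\psi'(r_k)|\le\zeta, \tag{2.2}$$

$$\psi(r_k)\le\psi(r)\le\psi(0)\quad\text{for all } r\in\{0,\zeta,2\zeta,4\zeta,\dots\}\text{ with } r\le r_k. \tag{2.3}$$

The first positive stationary point of $\psi$ satisfies both conditions.

**Algorithm 2.1** (one cycle)

*Step 0.* Given $z_0$, $\tau>0$, $\zeta>0$ and an integer $K\ge1$, set $k=0$ and $d_0=-g_0$.

*Step 1.* If $\|g_k\|<\tau$ or $k=K$, return $z_k$.

*Step 2.* Find $r_k$ satisfying (2.2) and (2.3), and set $z_{k+1}=z_k+r_kd_k/\|d_k\|$.

*Step 3.* Compute $d_{k+1}$ by (2.1), increase $k$ by one and go to Step 1.

**Lemma 2.1** Suppose that $\{f\le f(z_k)\}$ has diameter at most $\Gamma$, and that $\psi'$ is $M$-Lipschitz on $[0,2\Gamma+\zeta]$. Then Step 2 can be done with $O(\ln(2+\Gamma/\zeta)+\ln(2+M))$ evaluations.

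*Proof.* Evaluate $\psi$ at $0,\zeta,2\zeta,4\zeta,\dots$ until it first fails to decrease. Let $r'$ be the point before the failure. Since $\psi'(0)<0$, one of its neighbors $r''$ satisfies

$$\psi(r')\le\psi(r''),\qquad \psi'(r')(r''-r')\le0.$$

These inequalities imply that $\psi'$ vanishes between $r'$ and $r''$.

Evaluate the midpoint. If its value is at least $\psi(r')$, it replaces $r''$. Otherwise it becomes $r'$, and $r''$ is chosen among the two old endpoints so that the inequalities persist. The point $r'$ always satisfies (2.3), and it satisfies (2.2) once $|r''-r'|\le\zeta/M$. □

Fix a subspace $V$ with orthogonal complement $U$, and write $z=z^V+z^U$. Fix a $C^3$ function $\phi$ with $\phi(z)=\phi(z^V)$, whose Hessian is everywhere positive definite on $V$, and which has a minimizer $y^*\in V$. Put $\phi^*=\phi(y^*)$ and $B=\nabla^2\phi(y^*)$. The inverse $B^{-1}$ is taken on $V$.

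Fix $\gamma>0$. The function $f$ may depend on a small parameter $t$, and we assume

$$\ell=\ln(3+1/t),\quad K=\lceil\ell\ln\ell\rceil,\quad \tau=\gamma t,\quad \zeta\le t^6,\quad t\le\eta\le t\ell^2. \tag{2.4}$$

Given a constant $R$, call $z$ *regular* if $\|z^V\|\le R$ and $f-\phi$ and its first two derivatives at $z$ have norm at most $R\eta$. We use two assumptions on a cycle.

**(B1)** All iterates satisfy $\|z_k^V\|\le R_0$, and all points within distance $2R_0+1$ of $z_0$ are regular.

**(B2)** Every point $z$ of every segment $[z_k,z_{k+1}]$ is regular and satisfies $\|z^V-y^*\|\le R\sqrt\eta$.

Throughout, $t$ is sufficiently small. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are independent of $t$ and $k$.

Put $p_k=d_k/\|g_k\|^2$, and define $b_k\ge0$ by $s_k:=z_{k+1}-z_k=b_kp_k$. Let $H_k$ be the mean Hessian of $f$ on the step, so that $y_k=b_kH_kp_k$. Define

$$\delta_k=g_{k+1}^Tp_k,\quad \theta_k=1-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2},\quad \mu_k=\eta b_k\|p_k\|^2,\quad D_k=f(z_k)-f(z_{k+1}).$$

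Then

$$g_k^Tp_k=-1,\qquad b_kp_k^TH_kp_k=1+\delta_k. \tag{2.5}$$

The vector $\tilde p_k=\theta_kp_k-\delta_ky_k/\|g_{k+1}\|^2$ is orthogonal to $g_{k+1}$, and (2.1) gives

$$p_{k+1}=\tilde p_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \|p_{k+1}\|^2=\|\tilde p_k\|^2+\frac1{\|g_{k+1}\|^2}. \tag{2.6}$$

Call step $k$ *regular* if its segment consists of regular points and $\|p_k\|\le t^{-2}$. For such a step, $|\delta_k|\le t^4$ and $\|p_k\|\ge1/\|g_k\|\gtrsim1$. If also $\|g_{k+1}\|\ge\gamma t$, then

$$\tilde p_k=\theta_kp_k+O(t^2). \tag{2.7}$$

Call a regular step *short* if $\mu_k\le\mu_*$, where $\mu_*$ is the small constant fixed in the next proof.

**Lemma 2.2** A regular step satisfies

$$b_k\|p_k^V\|^2\lesssim1+\mu_k,\qquad D_k\gtrsim b_k/(1+\mu_k). \tag{2.8}$$

If steps $0,\dots,k-1$ are short and $\|g_k\|\ge\gamma t$, then $\|g_k\|\|p_k^V\|\lesssim1$. If step $k$ is also short, then

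$$b_k\|p_k^V\|^2\asymp1,\qquad \|y_k\|^2+\|g_k\|^2+\|g_{k+1}\|^2\lesssim b_k. \tag{2.9}$$

*Proof.* At regular points, $p^T\nabla^2\phi\,p\asymp\|p^V\|^2$ and $\nabla^2f=\nabla^2\phi+O(\eta)$. Hence (2.5) gives the first bound in (2.8), and also $1\lesssim b_k\|p_k^V\|^2+\mu_k$. For $0\le\xi\le1$, it follows that

$$f(z_k+\xi s_k)\le f(z_k)-\xi b_k+O\big(\xi^2b_k(1+\mu_k)\big).$$

Let $\xi_0=c/(1+\mu_k)$, with $c$ a small constant. Both $\|s_k\|$ and $\|s_k\|/\mu_k$ are $\gtrsim1/\|p_k\|\ge t^2$, so $\xi_0\|s_k\|\ge\zeta$. Thus some $\xi\in[\xi_0/2,\xi_0]$ corresponds to a grid point in (2.3). This proves the second bound in (2.8).

If $\mu_*$ is small, a short step has $b_k\|p_k^V\|^2\asymp1$ and

$$\|y_k\|\lesssim b_k\|p_k^V\|+\eta b_k\|p_k\|\lesssim\sqrt{b_k}.$$

So $\|y_k\|\|p_k^V\|\lesssim1$. Since $|\theta_k|\le\|y_k\|/\|g_{k+1}\|$, (2.6) and (2.7) give $\|g_{k+1}\|\|p_{k+1}^V\|\lesssim1$ whenever $\|g_{k+1}\|\ge\gamma t$. The corresponding bound at index $0$ is trivial. Finally, $\|g_k\|^2\lesssim\|p_k^V\|^{-2}\asymp b_k$ and $g_{k+1}=g_k+y_k$. □

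While the gradient is large, the method moves almost entirely in $V$.

**Lemma 2.3** Under (B1), there is a first index $k_0$ with $\|g_{k_0}\|<t^{0.9}$, and $k_0\lesssim\ell$. All earlier steps are short, and $f(z_{k_0})\le\phi^*+O(\eta)$. If $\|g_{k_0}\|\ge\gamma t$, then

$$\|p_{k_0}\|\asymp\frac1{\|g_{k_0}\|},\qquad p_{k_0}^U=-\frac{g_{k_0}^U}{\|g_{k_0}\|^2}+o\Big(\frac1{\|g_{k_0}\|}\Big)\quad(t\to0). \tag{2.10}$$

*Proof.* Put $\rho_k=\|p_k^U\|/\|p_k\|$. Consider indices $k<K$ with $\|g_0\|,\dots,\|g_k\|\ge t^{0.9}$. We show by induction that $\rho_k\le(k+1)t^{0.09}$ and that step $k$ is short.

At regular points, $\|g^U\|\lesssim\eta$. This gives the bound on $\rho_0$. For $k\ge1$, (2.6) and (2.7) give

$$\rho_k\le\rho_{k-1}+O(t^2+\eta t^{-0.9})\le\rho_{k-1}+t^{0.09}.$$

By Lemma 2.2, $\|p_k\|\asymp\|p_k^V\|\asymp1/\|g_k\|$. For $j\le k$ we have $\|s_j^U\|\le2\rho_j\|s_j^V\|\le4R_0\rho_j$, and these bounds sum to less than one. So $\|z_{k+1}-z_0\|\le2R_0+1$, and step $k$ is regular. Now (2.8) gives $\mu_k\lesssim\eta(1+\mu_k)$, so the step is short.

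For these steps, $b_k\asymp\|g_k\|^2$ and $\|s_k\|\asymp\|g_k\|$. Therefore

$$\phi(z_k)-\phi(z_{k+1})\ge D_k-O(\eta\|s_k\|)\gtrsim\|g_k\|^2\asymp\phi(z_k)-\phi^*.$$

This geometric decrease gives $k_0\lesssim\ell$, which is less than $K$. Also $\phi(z_{k_0})-\phi^*\lesssim t^{1.8}\le\eta$, which bounds $f(z_{k_0})$.

If $k_0=0$, (2.10) is trivial. Otherwise it follows from (2.6) and (2.7), because $|\theta_{k_0-1}|\|p_{k_0-1}\|\lesssim1/\|g_{k_0}\|$ and $\rho_{k_0-1}=o(1)$. □

**Lemma 2.4** Let $E_k=(g_k^V)^TB^{-1}g_k^V$. If (B2) holds and steps $0,\dots,k$ are short, then

$$E_{k+1}-E_k=b_k\big[(g_k^V+g_{k+1}^V)^Tp_k^V+O(\sqrt\eta)\big], \tag{2.11}$$

$$|g_{k+1}^Tg_k|\lesssim(\sqrt\eta+\mu_k)b_k. \tag{2.12}$$

*Proof.* By (B2), $H_j=B+N_j+O(\eta)$, where $N_j$ is symmetric, vanishes on $U$ and has norm $O(\sqrt\eta)$. Hence $y_k^V=b_kBp_k^V+O(\sqrt{\eta b_k})$. Substituting this into

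$$E_{k+1}-E_k=(g_k^V+g_{k+1}^V)^TB^{-1}y_k^V$$

and using (2.9) proves (2.11).

For $k=0$, (2.12) follows from $g_1^Tg_0=-\delta_0\|g_0\|^2$. Let $k\ge1$. Multiplying the formula for $d_k$ by $g_{k+1}$ and by $y_{k-1}$ gives

$$g_{k+1}^Tg_k=(g_k^Ty_{k-1})\,y_k^Tp_{k-1}+O(t^4),$$

$$p_k^Ty_{k-1}=\delta_{k-1}\,g_{k-1}^Ty_{k-1}/\|g_k\|^2=O(t^2b_{k-1}).$$

The second relation says that $p_k^TH_{k-1}p_{k-1}=O(t^2)$. Since $b_k\gtrsim t^2$, we obtain

$$g_{k+1}^Tg_k=b_k(g_k^Ty_{k-1})\,p_k^T(H_k-H_{k-1})p_{k-1}+O(t^2b_k).$$

Up to a constant, the contribution of $N_k-N_{k-1}$ is at most

$$\sqrt\eta\,b_k\,\|g_k\|\|p_k^V\|\,\|y_{k-1}\|\|p_{k-1}^V\|\lesssim\sqrt\eta\,b_k.$$

For the $O(\eta)$ part, use $g_k^Ty_{k-1}=\theta_{k-1}\|g_k\|^2$ and $|\theta_{k-1}|\|p_{k-1}\|\lesssim\|p_k\|$. Its contribution is $O(\mu_k\|g_k\|^2)=O(\mu_kb_k)$. □

The next theorem says that one cycle gains as much as a gradient step would gain if the curvature of $f$ were $\eta$ instead of order one.

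**Theorem 2.1** Suppose that (B1) and (B2) hold and that $\|g_k\|\ge\gamma t$ for $0\le k\le K$. Then

$$f(z_0)-f(z_K)\gtrsim t^2/\eta.$$

*Proof.* Take $k_0$ from Lemma 2.3, and put

$$e=g_{k_0}^U,\qquad S_k=\sum_{j=k_0}^k\|g_j\|^{-2},\qquad \pi_k=\|e\|^2S_k.$$

The sequence $\pi_k$ is nondecreasing. We will choose a small constant $\kappa>0$ and a constant $A\ge\gamma^{-2}$. Implied constants below depend on neither, although the required smallness of $t$ may. Suppose, for a contradiction, that

$$\sum_{k<K}D_k\le\frac{\kappa t^2}{A\eta}. \tag{2.13}$$

Call $k$ *admissible* if $k_0\le k<K$ and $S_k\le A/t^2$. The index $k_0$ is admissible.

We first prove by induction that, for admissible $k$, step $k$ is short and

$$\sum_{j=k_0}^k|\theta_j-1|\le\sqrt\kappa. \tag{2.14}$$

Assume this for the earlier indices. By (2.6), (2.7) and (2.10),

$$(1-O(\sqrt\kappa))S_j\le\|p_j\|^2\lesssim S_j\qquad(k_0\le j\le k). \tag{2.15}$$

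In particular, step $k$ is regular. By (2.8), $\mu_j/(1+\mu_j)\lesssim\eta S_kD_j$ for these $j$. So (2.13) shows that step $k$ is short and that $\sum_{j=k_0}^k\mu_j\lesssim\kappa$. Moreover, $\|y_j^U\|\lesssim\eta b_j\|p_j\|\lesssim\eta\sqrt{S_k}D_j$, and thus

$$\|g_j^U-e\|\lesssim\kappa/\sqrt{S_k}\qquad(k_0\le j\le k+1). \tag{2.16}$$

Iterating (2.6) from (2.10) now gives

$$p_k^U=-(1+O(\sqrt\kappa))S_ke+O(\sqrt{\kappa S_k}).$$

Comparison with (2.15) shows that $\pi_k\lesssim1$. Hence $p_k^U=-S_ke+O(\sqrt{\kappa S_k})$. Combining this with (2.15), (2.16), $g_k^Tp_k=-1$ and $g_{k+1}^Tp_k=\delta_k$, we get

$$\begin{aligned}(g_k^V)^Tp_k^V&=\pi_k-1+O(\sqrt\kappa),\\ (g_{k+1}^V)^Tp_k^V&=\pi_k+O(\sqrt\kappa),\\ \|p_k^V\|^2&\ge S_k\big(1-\pi_k-O(\sqrt\kappa)\big).\end{aligned} \tag{2.17}$$

Then (2.11) becomes

$$E_{k+1}-E_k=b_k\big(2\pi_k-1+O(\sqrt\kappa)\big). \tag{2.18}$$

To finish the induction, we bound $\theta_k-1$. If $\pi_k\ge1/4$, then (2.17) gives $\|g_{k+1}\|^2\gtrsim\|p_k^V\|^{-2}\asymp b_k$. So $|\theta_k-1|\lesssim\sqrt\eta+\mu_k$ by (2.12).

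If $\pi_k<1/4$, then (2.18) at the indices $k_0,\dots,k$ gives $b_k\lesssim E_k\le E_{k_0}\lesssim t^{1.8}$. Hence $\mu_k\lesssim A\eta t^{-0.2}\le\sqrt\eta$, and (2.12) gives $|\theta_k-1|\lesssim\sqrt\eta\,t^{-0.2}$.

The sum in (2.14) is therefore $O(\kappa+K\sqrt\eta\,t^{-0.2})$. This is at most $\sqrt\kappa$ for small $\kappa$ and $t$, which completes the induction.

We now count the admissible indices. They form three consecutive ranges.

*Case (i): $\pi_k<1/4$.* By (2.18) and (2.9),

$$E_k\ge E_k-E_{k+1}\gtrsim\|g_k\|^2\gtrsim E_k+t^2.$$

So $E_k$ decreases geometrically while $t^2\lesssim E_k\lesssim1$. There are $O(\ell)$ such indices, and their terms $\|g_k\|^{-2}$ sum to $O(t^{-2})$.

*Case (ii): $1/4\le\pi_k\le3/4$.* Lemma 2.2 and (2.17) give $\|g_k\|^{-2}\gtrsim\|p_k^V\|^2\gtrsim S_k$. With $\pi_{k_0-1}=0$, this yields $\pi_k-\pi_{k-1}\gtrsim\pi_k\ge1/4$. There are $O(1)$ such indices, and their terms sum to $O(t^{-2})$.

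*Case (iii): $\pi_k>3/4$.* Now

$$E_{k+1}-E_k\gtrsim\|g_k\|^2\gtrsim E_k+t^2.$$

So $E_k+t^2$ increases geometrically while remaining bounded. Again there are $O(\ell)$ indices, and their terms sum to $O(t^{-2})$.

Thus every admissible $k$ satisfies $k\le C\ell$ and $S_k\le C/t^2$, with $C$ independent of $A$. Take $A=C+\gamma^{-2}$. Since $K/\ell\to\infty$, the successor of every admissible index is then admissible. This is impossible, so (2.13) is false. □

### 2.2. The method for the finite minimax problem

For fixed $t$, put $f(z)=\tilde F(tz,t)/t$, so that $\nabla f(z)=\nabla_x\tilde F(tz,t)$.

**Algorithm 2.2**

*Step 0.* Choose $\gamma>0$, $\sigma\in(0,1)$, $x\in\mathbb R^n$ and $t>0$. Set $j=1$.

*Step 1.* Run Algorithm 2.1 on $f$ from $x/t$, with $\tau$ and $K$ as in (2.4) and $\zeta=t^6/j$. Replace $x$ by $t$ times the returned point.

*Step 2.* If $\|\nabla_x\tilde F(x,t)\|<\gamma t$, replace $t$ by $\sigma t$.

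*Step 3.* Increase $j$ by one and go to Step 1.

The *iterates* are all the points $tz_k$. A *stage* consists of the cycles with the same $t$. A *warm start* for $t$ is a point $x$ with $\|\nabla_x\tilde F(x,t/\sigma)\|<\gamma t/\sigma$. Every stage after the first begins at a warm start.

At a local minimizer $x^*$, put $F^*=F(x^*)$, $a_i=\nabla f_i(x^*)$ and $I=\{i:f_i(x^*)=F^*\}$. Define

$$\Lambda=\Big\{\lambda\ge0:\ \sum_i\lambda_i=1,\ \sum_i\lambda_ia_i=0,\ \lambda_i=0\text{ for }i\notin I\Big\},$$

$$\mathcal C=\{h:a_i^Th\le0\text{ for }i\in I\},\qquad Q(\lambda)=\sum_i\lambda_i\nabla^2f_i(x^*).$$

Quadratic growth at a set $S$ means that, for some $c>0$,

$$F(x)\ge F^*+c\operatorname{dist}(x,S)^2\quad\text{near }S. \tag{2.19}$$

We assume (A1), together with either (A2) or (A3).

**(A1)** The $f_i$ are twice continuously differentiable, and $F$ has bounded level sets.

**(A2)** The $f_i$ are convex, and (2.19) holds for the solution set $S$. Here $x^*$ is any point of $S$.

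**(A3)** The iterates have an accumulation point $x^*$ such that (2.19) holds with $S=\{x^*\}$, and $h^TQ(\lambda)h\ge0$ for all $\lambda\in\Lambda$ and $h\in\mathcal C$.

The last condition in (A3) is automatic when $\mathcal C=\{0\}$. As the proof of Lemma 2.6 shows, it also follows from (2.19) when the multiplier is unique.

**Lemma 2.5** Under (A1), every stage is finite. Hence $t\to0$.

*Proof.* The values of $\tilde F$ never increase, so the iterates are bounded. Suppose a stage is infinite, and let $M$ be a Lipschitz constant of $\nabla f$ on a ball containing its iterates. Every cycle starts with $\psi'(0)\le-\gamma t$, and $\zeta\to0$. Eventually (2.2) gives $r_0\ge\gamma t/(2M)$, and the grid in (2.3) meets $[\gamma t/(4M),\gamma t/(2M)]$. Each cycle then lowers $f$ by a fixed amount, a contradiction. □

Normalize $x^*=0$ and $F^*=0$, and write $\varrho(x)=\operatorname{dist}(x,S)$. Let $J$ be the union of the supports of the elements of $\Lambda$. *Strict complementarity* means that $f_i<0$ on $S$ for all $i\notin J$. Put

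$$\omega=\begin{cases}1&\text{under strict complementarity},\\ \ell&\text{otherwise},\end{cases}\qquad \eta=t\omega^2,$$

$$V=\operatorname{span}\{a_i:i\in J\},\qquad \phi(z)=\ln\sum_{i\in J}\exp(a_i^Tz).$$

Some multiplier is positive on all of $J$. So the $a_i$, $i\in J$, generate $V$ as a cone, and $\max_{i\in J}a_i^Tz\gtrsim\|z^V\|$. The Hessian of $\phi$ is a covariance matrix of these vectors and is positive definite on $V$. Thus $\phi$ is as in Section 2.1.

The numbers $\lambda_i^*=\exp(a_i^Ty^*-\phi^*)$, $i\in J$, form an element of $\Lambda$. Put

$$L=\sum_{i\in J}\lambda_i^*f_i,\qquad \lambda_i(x)=\exp\frac{f_i(x)-\tilde F(x,t)}t,\qquad \nu(x)=\sum_{i\notin J}\lambda_i(x).$$

Jensen's inequality with weights $\lambda^*$ gives

$$\tilde F(x,t)=t\ln\sum_{i\in J}e^{f_i(x)/t}-t\ln(1-\nu(x))\ge L(x)+t\phi^*+t\nu(x). \tag{2.20}$$

For $i\in J$, the function $e_i(x)=f_i(x)-a_i^Tx$ and its gradient vanish on $S$, and $S\subset U$. This is trivial under (A3). Under (A2), we have $e_i\ge0$ everywhere and $\sum\lambda_i^*e_i=L\le0$ on $S$. So each $e_i$ attains its minimum $0$ on $S$, and $a_i^Tx=f_i(x)\le0$ there.

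The next lemma shows that degeneracy costs only logarithms. Its proof uses Hoffman's bound [16]: the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints.

**Lemma 2.6** There is a neighborhood $N=\{\varrho\le\varrho_0\}$ such that the following hold for $x\in N$ and small $t$.

(i) If $F(x)\lesssim t$, then $\varrho(x)^2\lesssim t$, $\|x^V\|\lesssim t$, and $L(x)\ge c\varrho(x)^2-O(t^2)$ for a constant $c>0$.

(ii) If $\|\nabla_x\tilde F(x,t)\|<\gamma t$, then $F(x)\lesssim t$, $\varrho(x)\lesssim t\omega$ and $\nu(x)\lesssim\eta$.

*Proof.* The first two claims in (i) follow from (2.19) and

$$\|x^V\|\lesssim\max_{i\in J}a_i^Tx\le F(x)+O(\varrho(x)^2).$$

*Case (A2).* All solutions have the same multipliers, namely the probability vectors $\lambda$ with $\sum\lambda_if_i\ge0$ everywhere. Let $\bar x\in S$. No convex combination of its active gradients with indices outside $J$ lies in $V$, since that would produce a multiplier not supported in $J$. By separation, some $w\in U$ has negative inner product with all these gradients. By compactness of $S$, there is $c>0$ such that each $\bar x\in S$ has a vector $w\in U$ with $\|w\|\le1$ and

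$$f_i(\bar x)\le-c\quad\text{or}\quad\nabla f_i(\bar x)^Tw\le-c\qquad(i\notin J). \tag{2.21}$$

Take $\bar x$ nearest to $x$, and let $M$ be a large constant.

For (i), put $x'=x^U+Mtw$. By (2.21), $f_i(x')\le0$ for $i\notin J$. For $i\in J$, we have $f_i(x')=e_i(x')\lesssim L(x')$. Hence $\varrho(x')^2\lesssim L(x')$. Since $L\ge0$ has a locally Lipschitz gradient, $\|\nabla L\|^2\lesssim L$ on $N$. So $L(x')\lesssim L(x)+t^2$. As $\|x-x'\|\lesssim t$, this proves (i).

For (ii), put $\hat x=\bar x+ty^*+Mt\omega w$. Then $e^{f_i(\hat x)/t}\le t$ for $i\notin J$, and $f_i(\hat x)=ta_i^Ty^*+O(t^2\omega^2)$ for $i\in J$. By convexity,

$$\tilde F(x,t)\le\tilde F(\hat x,t)+\gamma t\|x-\hat x\|\le t\phi^*+O\big(t^2\omega^2+t\varrho(x)\big).$$

Thus $F(x)\lesssim t$. Now (i) and (2.20) give $\varrho^2+t\nu\lesssim t^2\omega^2+t\varrho$, which proves (ii).

*Case (A3).* Let $h\in\mathcal C$. Applying (2.19) along $sh+s^2w$ as $s\downarrow0$ gives

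$$\max_{i\in I,\ a_i^Th=0}\Big(a_i^Tw+\tfrac12h^T\nabla^2f_i(0)h\Big)\ge c\|h\|^2\quad\text{for all }w.$$

By linear programming duality, some $\lambda\in\Lambda$ has $h^TQ(\lambda)h\ge2c\|h\|^2$.

Suppose that $\bar\lambda\in\Lambda$ has $\bar\lambda_i\ge\vartheta$ on $J$, for a constant $\vartheta\in(0,1)$. Then $(\bar\lambda-\vartheta\lambda)/(1-\vartheta)\in\Lambda$, so (A3) gives $h^TQ(\bar\lambda)h\gtrsim\|h\|^2$. If $F(x)\lesssim t$, Hoffman's bound gives $\operatorname{dist}(x,\mathcal C)\lesssim t$. Hence, for some $c'>0$,

$$x^TQ(\bar\lambda)x\ge c'\|x\|^2-O(t^2). \tag{2.22}$$

Since $L(x)=\frac12x^TQ(\lambda^*)x+o(\|x\|^2)$, this proves (i).

For (ii), write $\lambda=\lambda(x)$, so that $\nabla_x\tilde F=\sum\lambda_i\nabla f_i(x)$. The weights outside $I$ are exponentially small in $1/t$. By Hoffman's bound, some $\bar\lambda\in\Lambda$ has $\|\lambda-\bar\lambda\|\lesssim\|x\|+t$. Multiplying the gradient by $x$ gives

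$$\sum_{i\in I}\lambda_ia_i^Tx+x^TQ(\bar\lambda)x\le O(t\|x\|)+o(\|x\|^2). \tag{2.23}$$

Since $\sum\lambda_if_i(x)\ge F(x)-t\ln m$, Taylor's formula turns this into

$$F(x)+\tfrac12x^TQ(\bar\lambda)x\le O(t)+o(\|x\|^2).$$

So $F(x)\lesssim t+\|x\|^2$, and hence $\operatorname{dist}(x,\mathcal C)\lesssim t+\|x\|^2$. By (A3), the quadratic term is at least $-O(t)-o(\|x\|^2)$. If $\varrho_0$ is small, (2.19) now gives $F(x)\lesssim t$.

By (i), $f_i(x)=O(t)$ on $J$. So $\lambda_i$ and $\bar\lambda_i$ are bounded below on $J$, and (2.22) applies. Also

$$\sum_{i\in J}\lambda_ia_i^Tx=\sum_{i\in J}(\lambda_i-\bar\lambda_i)a_i^Tx^V=O\big(t(\|x\|+t)\big).$$

For $i\in I\setminus J$, we have

$$a_i^Tx=t\ln\lambda_i+O(t),\qquad \lambda_i\lesssim\|x\|+t,\qquad \lambda_i\ln(1/\lambda_i)\le\lambda_i\ell+t.$$

Thus (2.23) yields $\|x\|^2\lesssim t\omega(\|x\|+t)$. It follows that $\|x\|\lesssim t\omega$ and $\nu\lesssim t\omega\le\eta$. □

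Define

$$W(R)=\{x:\ \varrho(x)\le Rt\omega,\ \|x^V\|\le Rt,\ e^{f_i(x)/t}\le R\eta\text{ for }i\notin J\}.$$

**Lemma 2.7** If $x\in W(R)$, then $x/t$ is regular, with a constant depending on $R$. Segments with endpoints in $W(R)$, and points at distance $O(t)$ from $W(R)$, lie in $W(R')$ for a constant $R'$.

*Proof.* For $i\in J$, we have $f_i(tz)/t=a_i^Tz+e_i(tz)/t$. The last term has value $O(t\omega^2)$, gradient $O(t\omega)$ and Hessian $O(t)$. For $i\notin J$, the function $f_i(tz)/t$ has bounded first and second derivatives, and its exponential is $O(\eta)$. So $e^f-e^\phi$ and its first two derivatives are $O(\eta)$. Since $\phi$ and its first two derivatives are bounded on $\{\|z^V\|\le R\}$, the point is regular.

Under (A2), $W(R)$ is convex. Under (A3), each $f_i$ differs from an affine function by $o(t)$ on the ball $\|x\|\le Rt\omega$. This proves the claim about segments. The last claim follows from the Lipschitz continuity of the $f_i$ near $S$. □

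**Theorem 2.2** Assume (A1) and either (A2) or (A3). For small $t$, a stage that begins at any warm start in $N$ has $O(\omega^4)$ cycles, and hence $O(\omega^4\ell\ln\ell)$ iterations. All its iterates satisfy $0\le F(x)-F^*\lesssim t$.

*Proof.* We first show that once an iterate lies in $N$, with $t$ and $\tilde F$ sufficiently small, all later iterates lie in $N$. Under (A2), $F$ is bounded away from zero outside $N$. Under (A3), (2.19) confines the points of $N$ with small $\tilde F$ to $\|x\|<\varrho_0/8$. A step longer than $\varrho_0/2$ would contain a grid point at distance between $\varrho_0/4$ and $\varrho_0/2$ from its start, contrary to (2.3). Shorter steps stay in $N$.

Apply Lemma 2.6(ii), with parameter $t/\sigma$, to the warm start $x$. It gives $F(x)\lesssim t$, $\varrho(x)\lesssim t\omega$ and $e^{\sigma f_i(x)/t}\lesssim\eta$ for $i\notin J$. These $f_i(x)$ are negative, so also $e^{f_i(x)/t}\lesssim\eta$.

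By monotonicity, $F\lesssim t$ throughout the stage. Lemma 2.6(i) therefore bounds $\|z_k^V\|$ for all its iterates. So the warm start lies in some $W(R)$, and Lemma 2.7 gives (B1) for the first cycle.

By Lemma 2.3, all iterates of the later cycles satisfy $\tilde F\le t\phi^*+O(t\eta)$. For these iterates, (2.20) and Lemma 2.6(i) give

$$\varrho\lesssim t\omega,\qquad \nu\lesssim\eta,\qquad |f-\phi^*|\lesssim\eta.$$

They therefore lie in one fixed set $W(R')$. Regularity then gives $\phi(z_k)-\phi^*\lesssim\eta$, so $\|z_k^V-y^*\|\lesssim\sqrt\eta$. By Lemma 2.7, (B1) and (B2) hold in all these cycles with the same constants.

By Theorem 2.1, each of these cycles that does not end the stage lowers $f$ by at least a constant times $t^2/\eta$. The total decrease available is $O(\eta)$. So there are $O(\eta^2/t^2)=O(\omega^4)$ cycles. □

**Theorem 2.3** Assume (A1) and either (A2) or (A3). Then the distance from the iterates of Algorithm 2.2 to $S$ tends to zero. As $\varepsilon\downarrow0$, all iterates produced after

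$$O\big(\ln^6(1/\varepsilon)\,\ln\ln(1/\varepsilon)\big)$$

iterations satisfy $F(x)-F^*\le\varepsilon$. Under strict complementarity, the bound is $O(\ln^2(1/\varepsilon)\ln\ln(1/\varepsilon))$. With the line search of Lemma 2.1, each iteration before this accuracy is reached uses $O(\ln(1/\varepsilon))$ evaluations of $\tilde F$ and $\nabla_x\tilde F$.

*Proof.* By Lemma 2.5, $t\to0$. Under (A2), the last point of each stage satisfies $\tilde F(x,t)\le\tilde F(0,t)+\gamma t\|x\|\to0$. Under (A3), $\tilde F\to0$ along a subsequence converging to $x^*$. In both cases, the first paragraph of the preceding proof shows that the iterates eventually stay in $N$.

Theorem 2.2 therefore applies to all but finitely many stages, and $\varrho\to0$ by (2.19). Accuracy $\varepsilon$ holds once $t$ is below a small multiple of $\varepsilon$, which takes $O(\ln(1/\varepsilon))$ stages. Summing the bounds of Theorem 2.2 gives the iteration counts.

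Finally, Lemma 2.1 applies with $\Gamma=O(1/t)$, $M=O(1)$ and $\zeta=t^6/j$, where $j=O(\ell^5)$. Each line search thus uses $O(\ell)$ evaluations. □

## 3. Examples on the restart rule

Theorem 2.2 fails for the two most natural alternatives to periodic restarts. Both examples have convex quadratic components in three variables, and satisfy (A1), (A2) and strict complementarity. On them, Algorithm 2.2 needs $O(\ell\ln\ell)$ iterations per stage.

We use exact line searches, so that (2.1) reduces to $d_{k+1}=-g_{k+1}+\beta_kd_k$ with $\beta_k=g_{k+1}^Ty_k/\|g_k\|^2$. Fix $\xi\in(\gamma,\gamma/\sigma)$ and a sufficiently large constant $A$.

### 3.1. Restarting by the angle test

The safeguard in [1] replaces $d_k$ by $-g_k$ whenever $|g_k^Td_k|<\Delta\|g_k\|\|d_k\|$. This interrupts the growth of the gradient in Case (iii) of Theorem 2.1. The following example uses a periodic orbit of the kind studied by Forsythe [17].

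**Example 3.1** Let $\Delta\in(0,1)$ and

$$F(u,v_1,v_2)=\tfrac12u^2+\max\{\pm\sqrt2\,v_1,\ \pm2v_2\}.$$

There is $c>0$ such that, for every small $t$, the method restarted by the angle test needs at least $c/t$ iterations to finish the stage from some warm start $x=O(t)$.

*Proof.* In the rescaled variables, $f=tu^2/2+\phi(v)$. Where $v=O(t)$, its Hessian is $H+O(t)$ with $H=\operatorname{diag}(0,1,2)$.

Consider first the model recurrence with constant Hessian $H$. The first component of the gradient is constant, and the gradients within a cycle are mutually orthogonal. By (2.6), the cosine in the angle test is

$$\Big(\|g_k\|^2\sum_j\|g_j\|^{-2}\Big)^{-1/2},$$

where the sum runs over the current cycle up to $k$.

Start from the gradient $(1,A^{-1},A^{-3})$. One step gives $(1,a,b)$, with $a\sim-A$ and $b\sim-2/A$ as $A\to\infty$. The cosine is $O(1/A)$, so the method restarts.

The next gradient is $(1,O(1/A),O(1/A))$, and the test passes. The one after it is orthogonal to $(1,a,b)$ and $H(1,a,b)$, so it equals $(1,-2/a,1/b)$. Its norm is of order $A$, and the method restarts.

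The next two steps behave in the same way and lead back to $(1,a,b)$, with a restart. The same four-step periodicity holds for every gradient near $(1,a,b)$. On these orbits $d^THd>0$, and all tests hold or fail strictly.

Now choose $z_0$ with $g_0=t\xi(1,A^{-1},A^{-3})$. Its component $v$ is $O(t)$, and $tz_0$ is a warm start. Each actual step changes $(g/t,d/t)$ as the model does, up to $O(t)$. Hence four steps that begin at a restart, with $g/t$ in a fixed neighborhood of $\xi(1,a,b)$, end at a restart and change $g/t$ by $O(t)$. The pattern therefore persists for $c/t$ steps. If $c$ is small, the first component of $g/t$ stays above $\gamma$. □

### 3.2. No restart

On a quadratic, conjugate gradients started with a wrong direction generally converge only linearly [18]. In the next example, the curvature of the kink creates a very bad direction within two steps.

**Example 3.2** Let $u\in\mathbb R^2$, $v\in\mathbb R$, $P=\operatorname{diag}(1,A^4)$ and

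$$F(u,v)=\tfrac12u^TPu+\big|v+\tfrac14\|u\|^2\big|.$$

There is $c>0$ such that, for every small $t$, the unrestarted method needs at least $c/t$ iterations to finish the stage from some warm start $x=O(t)$.

*Proof.* Here $f=\frac t2u^TPu+\ln\big(2\cosh(v+t\|u\|^2/4)\big)$. Put $v=\sqrt t\,w$. On bounded sets, together with three derivatives,

$$\hat f(u,w):=\frac{f-\ln2}t=\tfrac12u^TPu+\tfrac12w^2+\frac{\sqrt t}4\,w\|u\|^2+O(t). \tag{3.1}$$

Let

$$q=\xi(1,1/A),\qquad a=(2q^TPq)^{1/2},\qquad \alpha=\|q\|^2/(3q^TPq).$$

Choose $z_0$ by $Pu_0=q$ and $v_0+t\|u_0\|^2/4=at^{3/2}$. Then $tz_0$ is a warm start, and its level set is convex and bounded in $(u,w)$ uniformly in $t$.

Express directions and steps in the coordinates $(u,w)$. Up to relative errors $O(\sqrt t)$, (3.1) gives successively

$$d_0=-t(q,a),\quad s_0=-\alpha(q,a),\quad \beta_0=\frac{2\alpha}{3t},\quad d_1=\frac\alpha3(-2q,a),\quad s_1=\alpha(-2q,a).$$

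Consequently $\|g_1\|\asymp\sqrt t$, $\|p_1\|\asymp1/t$ and $\|g_2\|\lesssim t$. Also

$$2\hat f(z_2)\to q^TP^{-1}q-\frac{\|q\|^4}{q^TPq}>\gamma^2,$$

because this limit tends to $\xi^2$ as $A\to\infty$. On the level set, $2\hat f\le(1+o(1))\|g\|^2/t^2$. Thus $\|g_k\|\ge\gamma t$ until $\hat f$ has fallen a fixed amount below $\hat f(z_2)$.

Exact line searches give $g_k^Td_{k-1}=0$ and $d_k^Ty_{k-1}=0$. Hence

$$g_{k+1}^Tg_k=\beta_{k-1}d_{k-1}^T(H_k-H_{k-1})s_k. \tag{3.2}$$

The cubic term in (3.1) gives

$$s_0^T(H_1-H_0)s_1=\tfrac t2D^3\hat f[s_0,s_1,s_0+s_1]+O(t^2)=-\tfrac34\alpha^3a\|q\|^2t^{3/2}+O(t^2).$$

Since $\beta_0d_0=(\frac23+o(1))s_0$, we get $-g_2^Tg_1\asymp t^{3/2}$. So $\theta_1\asymp t^{-1/2}$, and (2.6) gives $\|p_2\|\gtrsim t^{-3/2}$.

It remains to show that $p_k$ stays this large. In the coordinates $(u,v)$, put $|s|_t^2=t\|s^u\|^2+(s^v)^2$. On the level set, (3.1) gives

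$$s^T\nabla^2f\,s\asymp|s|_t^2,\qquad |D^3f[s,s',s'']|\lesssim|s|_t|s'|_t|s''|_t.$$

The identity $\beta_{k-1}=g_k^TH_{k-1}d_{k-1}/d_{k-1}^TH_{k-1}d_{k-1}$ implies $|\beta_{k-1}d_{k-1}|_t\lesssim\|g_k\|$. Hence $|d_k|_t\lesssim\|g_k\|$. As long as $\|p_k\|\ge\|p_2\|/2$, it follows that

$$\|g_k\|^2\lesssim b_k\asymp|s_k|_t^2\asymp|p_k|_t^{-2}\lesssim t^2.$$

Each such step lowers $\hat f$ by $O(t)$, and (3.2) gives $|g_{k+1}^Tg_k|\lesssim t^2(|s_{k-1}|_t+t)$. While $\|g_{k+1}\|\ge\gamma t$, we therefore have $\theta_2=1+O(\sqrt t)$ and $\theta_k=1+O(t)$ for $k\ge3$.

Since $\|p_{k+1}\|\ge|\theta_k|\|p_k\|$, induction shows that $\|p_k\|\ge\|p_2\|/2$ and $\|g_k\|\ge\gamma t$ for $2\le k\le c/t$, if $c$ is small. □

## 4. Concluding remarks

With restarts after slightly more than $\ln(1/t)$ steps, the smoothing three-term conjugate gradient method has polylogarithmic complexity on every convex $C^2$ finite minimax problem with bounded level sets and quadratic growth. The result extends to nonconvex problems under (A3). Neither the angle test nor the absence of restarts gives the same guarantee for a stage.

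The lower bounds concern single stages with exact line searches, and not whole runs from a fixed starting point. The upper bound uses an accurate line search and $C^2$ components. It therefore does not cover the Armijo-type search of [1], or its tensor problems with smoothed absolute values. We do not know whether the exponent 6 can be lowered, or whether the copositivity condition in (A3) can be removed.

## References

[1] Y. Hao, S. Du, Y. Chen, A new three-term conjugate gradient method for solving the finite minimax problems, Filomat 35 (2021) 737–758.

[2] X.S. Li, An entropy-based aggregate method for minimax optimization, Engineering Optimization 18 (1992) 277–285.

[3] X. Chen, Smoothing methods for nonsmooth, nonconvex minimization, Mathematical Programming 134 (2012) 71–99.

[4] D.Y. Pang, S.Q. Du, J.J. Ju, The smoothing Fletcher-Reeves conjugate gradient method for solving finite minimax problems, ScienceAsia 42 (2016) 40–45.

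[5] W. Zhao, Preconditioned three-term conjugate gradient framework for nonconvex finite minimax problems, arXiv:2609.13754.

[6] E.Y. Pee, J.O. Royset, On solving large-scale finite minimax problems using exponential smoothing, Journal of Optimization Theory and Applications 148 (2011) 390–421.

[7] Yu. Nesterov, Smooth minimization of non-smooth functions, Mathematical Programming 103 (2005) 127–152.

[8] J. Renegar, B. Grimmer, A simple nearly optimal restart scheme for speeding up first-order methods, Foundations of Computational Mathematics 22 (2022) 211–256.

[9] D. Drusvyatskiy, A.S. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods, Mathematics of Operations Research 43 (2018) 919–948.

[10] Z. Zhang, S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth regions, arXiv:2507.19465.

[11] D. Davis, L. Jiang, A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth, arXiv:2205.00064.

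[12] D.G. Luenberger, Convergence rate of a penalty-function scheme, Journal of Optimization Theory and Applications 7 (1971) 39–51.

[13] L. Zhang, W. Zhou, D.H. Li, A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence, IMA Journal of Numerical Analysis 26 (2006) 629–640.

[14] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, Mathematical Programming Study 3 (1975) 145–173.

[15] R. Cominetti, J. San Martín, Asymptotic analysis of the exponential penalty trajectory in linear programming, Mathematical Programming 67 (1994) 169–187.

[16] A.J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (1952) 263–265.

[17] G.E. Forsythe, On the asymptotic directions of the s-dimensional optimum gradient method, Numerische Mathematik 11 (1968) 57–76.

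[18] M.J.D. Powell, Some convergence properties of the conjugate gradient method, Mathematical Programming 11 (1976) 42–49.
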